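# Near-optimal spectral bounds for graph partitioning with prescribed sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of splitting the nodes of an edge-weighted graph into $k$ parts of given sizes so that the weight inside the parts is maximum. From the first $q$ eigenvectors and $q+1$ eigenvalues of the weight matrix, we construct an upper bound that is never weaker than the Anjos–Neto bound with $q$ terms, whatever the value of their parameter. We compare it with an ideal bound from the same data, which under a nondegeneracy condition cannot be improved over the class of symmetric matrices. Measured from an explicit eigenvalue term, the new bound is within a factor $5$ of the ideal one, for all $q$, $k$ and sizes. A refinement achieves the factor $1+\varepsilon$. For fixed $q$ and $\varepsilon$ and rational spectral data, both bounds can be computed in polynomial time with $k$ part of the input, whereas the ideal bound is NP-hard to compute for $q=2$. On one family of graphs the new bound is exact with $q=2$, while the full Anjos–Neto bound is too large by a factor of at least $k/2$. On another, with signed weights, it gains a factor $\Omega(k/\log^2k)$ over that bound and over the semidefinite relaxation with triangle and independent set inequalities.

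## 1. Introduction

Let $G$ be a graph on $V=[n]=\{1,\dots,n\}$ with real edge weights and weighted adjacency matrix $W$. Let $k\ge2$, and let $m_1\ge\dots\ge m_k$ be positive integers with sum $n$. By a *partition* we always mean a partition $(S_1,\dots,S_k)$ of $V$ with $|S_i|=m_i$. Write $x_S$ for the incidence vector of $S\subseteq V$, and put $w[S]=\frac12x_S^TWx_S$. We seek upper bounds on
$$Z^*=\max\Big\{\sum_{i\in[k]}w[S_i] : (S_1,\dots,S_k)\text{ is a partition}\Big\}.$$
These definitions make sense for every real symmetric matrix $W$, and we work in that generality. This covers diagonal perturbations of trace zero, which change neither $Z^*$ nor $w[V]$.

The eigenvalues of $W$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $\nu_1,\dots,\nu_n$. The all-ones vector and matrix are $\mathbf 1$ and $J$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the trace inner product and the Frobenius norm. For $\pi\in\mathbb R^n$ we write $\pi(S)=\sum_{v\in S}\pi_v$.

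Donath and Hoffman [6] showed that $Z^*\le\frac12\sum_im_i\lambda_i$, and Rendl and Wolkowicz [16] refined this by a projection technique. Semidefinite relaxations, with or without cutting planes, are developed in [5, 12, 14]. Guruswami and Sinop [9] analyse higher-order relaxations of cut minimization in terms of eigenvalues, with the sizes met approximately.

Following work on maximum cut [4] and maximum $k$-cut [3], Anjos and Neto brought the whole spectrum into the bound. For $r\ne1$, let $d_{i,l}$ be the distance from $\operatorname{lin}(\nu_1,\dots,\nu_l)$ to the set of vectors in $\{r,1\}^n$ with exactly $m_i$ entries equal to $r$.

**Proposition 1.1** ([2, Theorem 2.1] and its truncations). *For $r\neq1$ and $0\le q\le n-1$, the value $Z^*$ is at most*
$$U_q(r)=\frac{1}{2(r-1)^2}\Big[\lambda_1n(k+r^2-1)-2w[V](2r+k-2)+\sum_{l\in[q]}(\lambda_{l+1}-\lambda_l)\sum_{i\in[k]}d_{i,l}^2\Big].$$

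The strongest of these bounds is $U_{n-1}(r)$. The distances are NP-hard to compute in general, which is the reason for truncating.

Each $d_{i,l}$ is optimized separately, so a single favorable set of nodes may be counted for all $k$ parts. Our bound limits this by combining two known devices. One is the representation of nodes by scaled eigenvector coordinates, as in Alpert, Kahng and Yao [1]. The other is the relaxation behind column generation for clustering, due to Johnson, Mehrotra and Nemhauser [11].

Our contribution is the analysis of this combination and its refinement. We prove that it dominates Proposition 1.1, that its loss is bounded by an absolute constant, and that for fixed $q$ the loss can be made arbitrarily small in polynomial time. The underlying vector partition problem was known to be polynomial when both $q$ and $k$ are fixed [10]. Here $k$ and the sizes are unrestricted.

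Section 2 states and proves the bound. Section 3 treats its computation and the refinement. Section 4 relates it to perturbations and semidefinite bounds, Section 5 gives instances with unbounded improvement, and Section 6 concludes.

## 2. Spectral bounds

Fix $q\in\{0,\dots,n-1\}$. Let $A$ be the $n\times q$ matrix with columns $\sqrt{\lambda_l-\lambda_{q+1}}\,\nu_l$, $l\in[q]$, and put $W_q=\lambda_{q+1}I+AA^T$. Then
$$0\preceq W_q-W\preceq(\lambda_{q+1}-\lambda_n)I.\tag{1}$$
Define
$$\beta_q=\frac{w[V]}k+\frac{(k-1)n}{2k}\lambda_{q+1},\qquad \rho_q=\mathbf 1^T(W_q-W)\mathbf 1\ge0,\qquad s=A^T\mathbf 1,$$
and let $z(x)=A^Tx-s/k$ and $z(S)=z(x_S)$. For $\pi\in\mathbb R^n$, set
$$\Phi_q(\pi)=\pi(V)+\sum_{i\in[k]}\max_{|S|=m_i}\big(\|z(S)\|^2-\pi(S)\big).$$
Let $\Gamma_q$ be the maximum of $\sum_i\|z(S_i)\|^2$ over all partitions. The new bound and the *ideal bound* are, respectively,
$$B_q=\beta_q+\tfrac12\min_{\pi}\Phi_q(\pi),\qquad B_q^*=\beta_q+\tfrac12\Gamma_q .$$
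Proposition 2.3 will justify the name of the second.

**Theorem 2.1.** *For every $q\in\{0,\dots,n-1\}$ and every $r\neq1$,*
$$Z^*\le B_q^*\le B_q\le U_q(r)-\frac{(r+k-1)^2}{2k(r-1)^2}\,\rho_q.\tag{2}$$
*Moreover, $B_q$ is nonincreasing in $q$, and*
$$B_q-\beta_q\le5\,(B_q^*-\beta_q),\tag{3}$$
$$B_q^*\le Z^*+\frac{(k-1)n}{2k}(\lambda_{q+1}-\lambda_n).\tag{4}$$

*Proof.* Call a tuple of random sets $(S_1,\dots,S_k)$ a *mixed partition* if $|S_i|=m_i$ for all $i$ and $\sum_i\mathbb E\,x_{S_i}=\mathbf 1$. Every partition is a mixed partition. Linear programming duality, with multipliers $\pi$ for the last equation, gives
$$\min_\pi\Phi_q(\pi)=\max\Big\{\sum_i\mathbb E\|z(S_i)\|^2:(S_1,\dots,S_k)\text{ is a mixed partition}\Big\}.\tag{5}$$
To a mixed partition associate the matrix $Y=\sum_i\mathbb E\,x_{S_i}x_{S_i}^T$. Then
$$Y-J/k=\sum_i\mathbb E\,(x_{S_i}-\mathbf 1/k)(x_{S_i}-\mathbf 1/k)^T$$
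is positive semidefinite, with trace $(k-1)n/k$. Hence
$$\begin{aligned}\beta_q+\tfrac12\sum_i\mathbb E\|z(S_i)\|^2&=\tfrac12\langle W,Y\rangle+\tfrac12\langle W_q-W,\,Y-J/k\rangle\\&=\tfrac12\langle W_q,Y\rangle-\frac{\rho_q}{2k}.\end{aligned}\tag{6}$$
Applied to partitions, (6) and (1) give $Z^*\le B_q^*$ and (4). Equation (5) gives $B^*_q\le B_q$. Since $W_{q+1}\preceq W_q$, equations (5) and (6) also give the monotonicity in $q$.

We turn to the last inequality of (2). Put $t=1/(1-r)$ and $\kappa=2t-kt^2$. The vector equal to $r$ on $S$ and to $1$ elsewhere is $(r-1)(x_S-t\mathbf 1)$. For $|S|=m_i$, the number $N_i=\|x_S-t\mathbf 1\|^2$ depends only on $i$, and $\sum_iN_i=n(1-\kappa)$. If $P_l$ is the orthogonal projector onto $\operatorname{lin}(\nu_1,\dots,\nu_l)$, then
$$t^2d_{i,l}^2=N_i-\max_{|S|=m_i}\|P_l(x_S-t\mathbf 1)\|^2.$$
We also have $t^2(k+r^2-1)=1-\kappa$, $\;t^2(2r+k-2)=-\kappa$, and $\sum_{l\le q}(\lambda_l-\lambda_{l+1})P_l=AA^T$. Therefore
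$$\begin{aligned}2U_q(r)&=2\kappa w[V]+\lambda_{q+1}n(1-\kappa)+\sum_i\sum_{l\le q}(\lambda_l-\lambda_{l+1})\max_{|S|=m_i}\|P_l(x_S-t\mathbf 1)\|^2\\&\ge2\kappa w[V]+\lambda_{q+1}n(1-\kappa)+\sum_i\max_{|S|=m_i}\|A^T(x_S-t\mathbf 1)\|^2.\end{aligned}\tag{7}$$
Let $\eta=t-1/k$, so that $\kappa=1/k-k\eta^2$, and choose $\pi=2\eta As$. Then $\pi(V)=2\eta\|s\|^2$, and
$$\|A^T(x_S-t\mathbf 1)\|^2=\|z(S)-\eta s\|^2=\|z(S)\|^2-\pi(S)+\pi(V)/k+\eta^2\|s\|^2.$$
Substituting in (7) yields
$$2U_q(r)\ge2\beta_q+\Phi_q(\pi)+k\eta^2\big(n\lambda_{q+1}+\|s\|^2-2w[V]\big).$$
The last bracket equals $\rho_q$, and $k\eta^2=(r+k-1)^2/(k(r-1)^2)$. This proves (2).

It remains to prove (3). Let $(T_1,\dots,T_k)$ be a partition attaining $\Gamma_q$, put $z_j=z(T_j)$, and let $(S_1,\dots,S_k)$ be any mixed partition. For each $i$ and each outcome of $S_i$, split $T_i\setminus S_i$ into sets $R_{ij}$, $j\ne i$, with $|R_{ij}|=|T_j\cap S_i|$. This is possible because $|T_i\setminus S_i|=|S_i\setminus T_i|$.

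The set $S_i$ and the sets $(T_j\setminus S_i)\cup R_{ij}$, $j\neq i$, form a partition. With $\Delta_{ij}=x_{R_{ij}}-x_{T_j\cap S_i}$, optimality gives
$$\sum_j\|z_j\|^2\ge\|z(S_i)\|^2+\sum_{j\ne i}\|z_j+A^T\Delta_{ij}\|^2,$$
and so
$$\|z(S_i)\|^2\le\|z_i\|^2-2\sum_{j\ne i}\langle z_j,A^T\Delta_{ij}\rangle.\tag{8}$$

Now superpose the $k$ expected exchanges by setting
$$f_j=x_{T_j}+\sum_{i\ne j}\mathbb E\,\Delta_{ij}\qquad(j\in[k]).$$
The entries of $f_j$ sum to $m_j$. For $v\in T_h$ we have
$$f_h(v)=1-\sum_{i\ne h}\Pr(v\in S_i)=\Pr(v\in S_h),\qquad f_j(v)=\Pr(v\in R_{hj})\quad(j\ne h).$$
These numbers are nonnegative and sum to $1$. Transportation polytopes with integer margins are integral, so $(f_1,\dots,f_k)$ is a convex combination of incidence matrices of partitions. By convexity, $\sum_j\|z(f_j)\|^2\le\Gamma_q$.

Take expectations in (8), sum over $i$, and apply the Cauchy–Schwarz inequality:
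$$\sum_i\mathbb E\|z(S_i)\|^2\le\Gamma_q-2\sum_j\langle z_j,z(f_j)-z_j\rangle=3\Gamma_q-2\sum_j\langle z_j,z(f_j)\rangle\le5\Gamma_q.$$
By (5), this is (3). ∎

**Remark.** Anjos and Neto ask for the best value of $r$. We do not determine it, but $B_q$ is at least as strong as the bound it would give. For $k=2$ we have $z(V\setminus S)=-z(S)$, so the choice $\pi=0$ shows that $B_q=B_q^*$.

With the whole spectrum, the guarantee refers directly to $Z^*$.

**Corollary 2.2.** *We have $0\le B_{n-1}-Z^*\le4(Z^*-\beta_{n-1})$. If $W$ is entrywise nonnegative with zero diagonal, then also $B_{n-1}\le3Z^*$.*

*Proof.* By (2) and (4), $B^*_{n-1}=Z^*$, so the first claim follows from (3).

For the second, let $(T_1,\dots,T_k)$ attain $Z^*$, and let $g_v$ be the weight of the edges joining $v$ to its own part. The exchange used for (8) produces a partition of weight at least $w[S_i]+Z^*-w[T_i]-g(S_i)$. Thus $w[S_i]\le w[T_i]+g(S_i)$, and every mixed partition satisfies $\sum_i\mathbb E\,w[S_i]\le Z^*+g(V)=3Z^*$. Since $W_{n-1}=W$, the claim follows from (5) and (6). ∎

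For given sizes, $U_q(r)$, $B_q$ and $B_q^*$ depend only on $\lambda_1,\dots,\lambda_{q+1}$, $\nu_1,\dots,\nu_q$ and $w[V]$. We call these the *data of order $q$*. Under the condition below, no bound that uses only these data and is valid for all symmetric matrices can be smaller than $B_q^*$.

**Proposition 2.3.** *Let $(T_1,\dots,T_k)$ attain $\Gamma_q$, and let $L$ be the span of $\nu_1,\dots,\nu_q$ and the vectors $x_{T_i}-\mathbf 1/k$. If $\rho_q=0$ or $\mathbf 1\notin L$, then some symmetric matrix $W'$, possibly with nonzero diagonal, has the same data of order $q$ as $W$ and has optimal value $B_q^*$.*

*Proof.* If $\rho_q=0$, take $W'=W_q$. Otherwise $q\le n-2$. Choose $g\perp L$ with $\langle g,\mathbf 1\rangle=1$, and take $W'=W_q-\rho_qgg^T$.

In both cases $\mathbf 1^TW'\mathbf 1=2w[V]$ and $W'\nu_l=\lambda_l\nu_l$ for $l\le q$. The largest eigenvalue of $W'$ on the orthogonal complement of these vectors is $\lambda_{q+1}$. So the data agree. Since $W_q-W'$ annihilates every $x_{T_i}-\mathbf 1/k$, identity (6) for $W'$ shows that $(T_1,\dots,T_k)$ has weight $B_q^*$. By (2), no partition has larger weight. ∎

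The condition $\rho_q=0$ holds for graphs with nonnegative weights and constant weighted degree, because $W\mathbf 1=\lambda_1\mathbf 1$. If $q+k\le n$, the condition $\mathbf 1\notin L$ holds for almost every orthonormal family $\nu_1,\dots,\nu_q$. Indeed, its span then meets $\operatorname{lin}(x_{S_1},\dots,x_{S_k})$ trivially for every partition, and $\mathbf 1$ is not a linear combination of the vectors $x_{S_i}-\mathbf 1/k$.

## 3. On computing the bounds

In this section $q\geq1$, and the spectral data are regarded as given. The input consists of the sizes, the number $\beta_q$ and a rational $n\times q$ matrix $A$ with $AA^T=W_q-\lambda_{q+1}I$. The bounds depend on $A$ only through $AA^T$. Irrational data must first be rounded. Replacing $A$ by $A'$ changes $\sqrt{\Gamma_q}$ and the square root of (5) by at most $\sqrt n\,\|A-A'\|$.

### 3.1. Exact computation

**Proposition 3.1.** *With $k$ part of the input, $B_q$ can be computed in polynomial time for each fixed $q$, whereas computing $B_2^*$ is NP-hard.*

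*Proof.* Minimizing $\Phi_q$ is a linear program in $n+k$ variables. By the equivalence of separation and optimization [8], it suffices to maximize $\|z(S)\|^2-\pi(S)$ over $|S|=m_i$, for given $\pi$.

Let $b_v\in\mathbb R^{q+1}$ be row $v$ of $(A\;\,\pi)$. The objective is a convex function of $\sum_{v\in S}b_v$, so it is maximized at a vertex of the convex hull of these sums. Each vertex is obtained by selecting the $m_i$ largest values of a generic linear functional on the $b_v$. The order of these values is constant on each cell of an arrangement of at most $\binom n2$ hyperplanes in $\mathbb R^{q+1}$. There are $n^{O(q)}$ cells, and for fixed $q$ they can be enumerated in polynomial time (compare [10]).

For hardness, consider deciding whether integers $m_1,\dots,m_k$ with sum $bM$ can be divided into $b$ groups of sum $M$. This contains 3-Partition and is strongly NP-complete [7]. Let the rows of $A$ be the $b$ distinct unit vectors $(1-j^2,2j)/(1+j^2)$, $j\in[b]$, each repeated $M$ times, and let $W=AA^T-I$. Then $W_2=W$, so $B_2^*=Z^*$. This value equals $\sum_i\binom{m_i}2$ exactly when some partition has identical rows within each part, that is, when the required division exists. ∎

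### 3.2. Approaching the ideal bound

**Theorem 3.2.** *Given $\varepsilon\in(0,1]$, one can find a partition with $F:=\sum_i\|z(S_i)\|^2\ge\Gamma_q/(1+\varepsilon)$. The running time is $C(q,\varepsilon)$ times a polynomial in the input length, whose degree is an absolute constant. Consequently,*
$$B_{q,\varepsilon}=\min\Big\{B_q,\ \beta_q+\frac{1+\varepsilon}2F\Big\}$$
*can be computed in polynomial time for fixed $q$ and $\varepsilon$, and*
$$Z^*\le B_{q,\varepsilon}\le\inf_{r\ne1}U_q(r),\qquad B_{q,\varepsilon}-\beta_q\le(1+\varepsilon)(B_q^*-\beta_q).$$

We first reduce the number of distinct sizes. We then enumerate the few parts with large $\|z(S_i)\|$ and handle the others by a linear program.

Let $\delta=1/\lceil60/\varepsilon\rceil$. For a positive vector $a\in\mathbb R^k$ with sum $n$, put
$$\mathcal T(a)=\{X\in\mathbb R_+^{n\times k}:X\mathbf 1=\mathbf 1,\ X^T\mathbf 1=a\}.$$
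Let $z(X)$ be obtained by applying $z$ to each column of $X$, and let $\gamma(a)=\max_{X\in\mathcal T(a)}\|z(X)\|$.

Write $m=(m_1,\dots,m_k)^T$. The vertices of $\mathcal T(m)$ are the incidence matrices of partitions, so $\gamma(m)^2=\Gamma_q$. Given $X\in\mathcal T(m)$, a vertex $X'$ maximizing the affine function $\langle z(X),z(X')\rangle$ satisfies $\|z(X')\|\ge\|z(X)\|$, by Cauchy–Schwarz. It therefore suffices to find a good point of $\mathcal T(m)$.

**Lemma 3.3.** *One can compute in polynomial time a positive vector $\mu\in\mathbb Q^k$, with sum $n$ and $O(\delta^{-1}\log n)$ distinct entries, having the following property. For $(a,b)=(m,\mu)$ or $(\mu,m)$, every $X\in\mathcal T(a)$ can be transformed in polynomial time into some $X'\in\mathcal T(b)$ with*
$$\|z(X')\|\ge(1-\delta)\|z(X)\|-2\delta\gamma(m).$$
*In particular, $\gamma(\mu)\ge(1-3\delta)\gamma(m)$.*

*Proof.* Classify the indices $i$ by $\lfloor\log_{1+\delta}m_i\rfloor$, by the sign of $m_i-n/k$, and, when this difference is nonzero, by $\lfloor\log_{1+\delta}|m_i-n/k|\rfloor$. A nonzero difference has absolute value in $[1/k,n]$. Each criterion cuts the range of sizes into $O(\delta^{-1}\log n)$ intervals, and so does their common refinement.

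Let $\mu_i$ be the average size in the class of $i$. Then $\mu\ge(1-\delta)m$ and $m\ge(1-\delta)\mu$. With $D=\|m-\frac nk\mathbf 1\|$, we also have $\|\mu-m\|\le\delta D$ and $\|\mu-\frac nk\mathbf 1\|\le D$.

The matrix $X'=(1-\delta)X+\frac1n\mathbf 1(b-(1-\delta)a)^T$ belongs to $\mathcal T(b)$, and
$$z(X')=(1-\delta)z(X)+\tfrac1n\,s\big(b-a+\delta(a-\tfrac nk\mathbf 1)\big)^T.$$
The last term has norm at most $2\delta\|s\|D/n=2\delta\|z(\mathbf 1m^T/n)\|\le2\delta\gamma(m)$. ∎

Next we discretize the vectors $z(S_i)$. Let $j_0$ be the least integer with $2^{-j_0}\le\delta/\sqrt k$. For $0\le j\le j_0$, let $\mathcal Y_j$ consist of the points $y$ of the lattice $(\delta2^{-j}/q)\mathbb Z^q$ with $2^{-j-2}\le\|y\|\le2^{-j}$. Then $|\mathcal Y_j|\le K:=(2q/\delta+1)^q$.

A *type* is either $0$ or an element of some $\mathcal Y_j$. Put $\tau=\delta/(9K)$. A type is *heavy* if its norm exceeds $\tau$, and *light* otherwise. There are at most $K(1+\log_2(1/\tau))$ heavy types. A light type in $\mathcal Y_j$ forces $2^{-j}\le4\tau$, so
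$$\sum_{y\text{ light}}\|y\|^2\le\tfrac43\cdot16K\tau^2\le\delta/3.\tag{9}$$

**Lemma 3.4.** *For every $u\in\mathbb R^q$ with $\|u\|\le1$, there is a type $y$ with*
$$\langle y,u\rangle\ge\|y\|^2\ge(1-4\delta)\|u\|^2-\delta^2/k.$$

*Proof.* If $\|u\|\le\delta/\sqrt k$, take $y=0$. Otherwise choose $j\le j_0$ with $2^{-j-1}<\|u\|\le2^{-j}$, and round $(1-\delta)u$ to a nearest point $y$ of the corresponding lattice. The error is at most $\delta\|u\|$. Hence $\|y-u/2\|\le\|u\|/2$, which is the first inequality. Also $(1-2\delta)\|u\|\le\|y\|\le\|u\|$, which gives $y\in\mathcal Y_j$ and the second inequality. ∎

A *guess* is a set $H\subseteq[k]$ with $|H|\le\tau^{-2}$, together with a heavy type $y_i$ for each $i\in H$. The only type allowed for $i\in H$ is $y_i$. The types allowed for $i\notin H$ are the light ones. Put $\theta_y=\|y\|^2+\langle y,s\rangle/k$. By Cauchy–Schwarz,
$$\langle Ay,x\rangle\ge\theta_y\iff\langle y,z(x)\rangle\ge\|y\|^2\ \Longrightarrow\ \|z(x)\|\ge\|y\|.\tag{10}$$
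To each guess we associate the following linear program. It has variables $p_{iy}\ge0$ and $x_{iy}\in\mathbb R^n_+$ for the allowed pairs $(i,y)$.
$$(LP)\qquad\begin{aligned}\max\ &\sum_{i,y}p_{iy}\|y\|^2\\ \text{s.t. }&\sum_{i,y}x_{iy}=\mathbf 1,\qquad\sum_yp_{iy}=1\quad(i\in[k]),\\&\langle\mathbf 1,x_{iy}\rangle=\mu_ip_{iy},\qquad\langle Ay,x_{iy}\rangle\ge\theta_yp_{iy}\quad\text{for all allowed }(i,y).\end{aligned}$$

The rounding below starts from the slot construction of Shmoys and Tardos [17]. A further padding step is needed because the sizes must be met exactly.

**Lemma 3.5.** *A feasible solution of $(LP)$ with value $\Lambda$ can be transformed in polynomial time into some $X\in\mathcal T(\mu)$ with $\|z(X)\|^2\ge\Lambda-\delta$.*

*Proof.* Give each $i\in H$ the column $x_{iy_i}$. By (10), it contributes at least $\|y_i\|^2$.

Fix a light type $y$, and let $p_y=\sum_ip_{iy}$. Place consecutive intervals of lengths $p_{iy}>0$ along $[0,p_y]$, in nonincreasing order of $\mu_i$. For $h=1,\dots,\lfloor p_y\rfloor$, call $[h-1,h]$ the *slot* $(y,h)$, and let $\omega_{iyh}$ be the length of its intersection with the interval of $i$.

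The weights $\omega_{iyh}$ sum to $1$ for each slot, and to at most $1$ for each index $i$. By Hall's theorem, the slots of all light types can be matched to distinct indices outside $H$, using only pairs of positive weight.

Again fix $y$, and let $N=\lfloor p_y\rfloor$. For $h\in[N]$ define
$$\xi_h=\sum_{i:\,p_{iy}>0}\frac{\omega_{iyh}}{p_{iy}}\,x_{iy},\qquad\ell_h=\langle\mathbf 1,\xi_h\rangle=\sum_i\omega_{iyh}\mu_i .$$
Then $\langle Ay,\xi_h\rangle\ge\theta_y$ and $\sum_h\xi_h\le\sum_ix_{iy}$. Let $i(h)$ be the index matched to $(y,h)$. The ordering gives
$$\ell_{h+1}\le\mu_{i(h)}\le\ell_{h-1}\qquad(2\le h\le N-1).$$
For these $h$, give $i(h)$ the column
$$\frac{\mu_{i(h)}}{\ell_{h-1}}\,\xi_{h-1}\quad\text{if }\theta_y\le0,\qquad\qquad\xi_{h+1}+\frac{\mu_{i(h)}-\ell_{h+1}}{\ell_1+\ell_2}\,(\xi_1+\xi_2)\quad\text{if }\theta_y>0 .$$
In both cases the column $x$ is nonnegative, has sum $\mu_{i(h)}$, and satisfies $\langle Ay,x\rangle\ge\theta_y$.

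Each $\xi_h$ is used with total coefficient at most $1$. This is immediate in the first case. In the second it follows from
$$\sum_{h=2}^{N-1}(\mu_{i(h)}-\ell_{h+1})\le\sum_{h=2}^{N-1}(\ell_{h-1}-\ell_{h+1})\le\ell_1+\ell_2.$$
Thus all the columns assigned so far add up to at most $\mathbf 1$. Distribute the remaining vector among the remaining indices in proportion to their sizes. This gives $X\in\mathcal T(\mu)$.

For each light $y$ we assigned $\max(N-2,0)\ge p_y-3$ columns, each contributing at least $\|y\|^2$ by (10). The remaining columns contribute nonnegative amounts. By (9), the total loss is at most $\delta$. ∎

*Proof of Theorem 3.2.* By solving $2kq$ linear programs, compute the largest absolute value $M$ of an entry of $z(X)$ over $X\in\mathcal T(\mu)$. Then $M\le\gamma(\mu)\le\sqrt{kq}\,M$. If $M=0$, Lemma 3.3 gives $\Gamma_q=0$, and any partition will do.

Otherwise, for $0\le j\le\lceil\log_2(kq)\rceil$, replace $A$ by $A/(2^jM)$ and solve $(LP)$ for every guess. Whenever it is feasible, apply Lemma 3.5 and then Lemma 3.3, and pass to a vertex of $\mathcal T(m)$. Return the partition that is best for the original $A$.

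Indices with equal $\mu_i$ are interchangeable. It is therefore enough to enumerate guesses as multisets of at most $\tau^{-2}$ pairs (size, heavy type). Their number is at most $(C_1\log n)^{C_2}\le C_3n$, with constants depending only on $q$ and $\varepsilon$. There are $O(K\log(k/\delta))$ types. This gives the stated running time.

For one of the scalings we have $\frac12\le\gamma(\mu)\le1$. Let $x_1,\dots,x_k$ be the columns of a matrix attaining $\gamma(\mu)$, and let $y_i$ be the type given by Lemma 3.4 for $z(x_i)$. Since $\sum_i\|y_i\|^2\le1$, at most $\tau^{-2}$ of the $y_i$ are heavy, and these define a guess. For this guess, set $p_{iy_i}=1$, $x_{iy_i}=x_i$, and all other variables to zero. This solution is feasible, with value at least $(1-4\delta)\gamma(\mu)^2-\delta^2$.

Lemma 3.5 therefore yields $X\in\mathcal T(\mu)$ with
$$\|z(X)\|^2\ge(1-4\delta)\gamma(\mu)^2-\delta^2-\delta\ge(1-9\delta)\gamma(\mu)^2.$$
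By Lemma 3.3, after undoing the scaling,
$$\sqrt F\ge\big((1-\delta)(1-9\delta)(1-3\delta)-2\delta\big)\gamma(m)\ge(1-15\delta)\gamma(m).$$
Hence $F\ge(1-\varepsilon/2)\Gamma_q\ge\Gamma_q/(1+\varepsilon)$. The claims about $B_{q,\varepsilon}$ follow from $F\le\Gamma_q\le(1+\varepsilon)F$, Theorem 2.1 and Proposition 3.1. ∎

## 4. Perturbations and other bounds

Theorem 2.1 holds for all symmetric matrices. Hence, whichever diagonal perturbation is used in $U_q(r)$, the same perturbation in $B_q$ gives a bound that is at least as strong. The next result has the same consequence for the Donath–Hoffman bound, which Proposition 1.1 does not dominate (see Section 5.1).

**Proposition 4.1.** *If $q\ge k-1$, then $B_q\le\frac12\sum_im_i\lambda_i$.*

*Proof.* For a mixed partition, the matrices $M_i=\mathbb E\,x_{S_i}x_{S_i}^T/m_i$ are positive semidefinite with trace $1$. Their sum is symmetric and doubly stochastic, so
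$$\sum_iM_i\preceq I.\tag{11}$$
Ky Fan's maximum principle gives $\sum_{i\le j}\langle W_q,M_i\rangle\le\lambda_1+\dots+\lambda_j$ for $j\le k$. Since the $m_i$ are nonincreasing, summation by parts gives $\langle W_q,Y\rangle\le\sum_im_i\lambda_i$. Now use (5) and (6). ∎

More general perturbations incorporate semidefinite bounds. Let $\mathcal P$ be a polytope of symmetric matrices containing the matrix $Y$ of every partition. Put
$$\mathcal S=\{Y:\operatorname{tr}Y=n,\ kY-J\succeq0\},\qquad \mathrm{SDP}(\mathcal P)=\max_{Y\in\mathcal S\cap\mathcal P}\tfrac12\langle W,Y\rangle.$$
We write $B_q(W')$ for the bound computed from a matrix $W'$.

**Proposition 4.2.** *With $E$ ranging over the symmetric matrices,*
$$Z^*\le\inf_E\Big(B_q(W-E)+\max_{Y\in\mathcal P}\tfrac12\langle E,Y\rangle\Big)\le\mathrm{SDP}(\mathcal P).$$
*The second inequality is an equality for $q=0$.*

*Proof.* The first inequality follows from (2). For $q=0$ we have $B_0(W-E)=\max_{Y\in\mathcal S}\frac12\langle W-E,Y\rangle$, so the middle expression is
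$$\inf_E\max_{(Y,Y')\in\mathcal S\times\mathcal P}\tfrac12\big(\langle W,Y\rangle+\langle E,Y'-Y\rangle\big).$$
The set $\mathcal S\times\mathcal P$ is compact and convex, so the minimax theorem shows that this equals $\mathrm{SDP}(\mathcal P)$. Finally, $B_q\le B_0$. ∎

## 5. Instances with unbounded improvement

In this section all parts have the same size, now denoted by $m=n/k$. The bound $B_q$ is used without perturbation. By (11), every mixed partition has $Y\preceq mI$.

If $W$ has constant row sums, then
$$U_{n-1}(r)\ge k\max_{|S|=m}w[S]\qquad\text{for all }r\ne1.\tag{12}$$
Indeed, for $q=n-1$ the last line of (7) equals $2\kappa w[V]+k\max_S(x_S-t\mathbf 1)^TW(x_S-t\mathbf 1)$. With constant row sums, the quadratic form here equals $2w[S]-2\kappa w[V]/k$.

### 5.1. An exact bound from two eigenvectors

Let $k\ge3$ and $m\ge2$. Take the disjoint union of a clique on $m$ nodes with unit weights and a clique on $n-m$ nodes with weights $\alpha=(m-1)/(n-m-1)$.

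**Proposition 5.1.** *For this graph, $B_2=Z^*$, and $U_{n-1}(r)\ge\frac k2Z^*$ for all $r\neq1$.*

*Proof.* We have $\lambda_1=\lambda_2=m-1$ and $\lambda_3=-\alpha$. From (6) and $Y\preceq mI$,
$$2B_2\le-\alpha n+2m(m-1+\alpha)=2m(m-1)-\alpha m(k-2).$$
The right side equals $m(m-1)(1+(k-1)\alpha)$, which is twice the weight of a partition having the small clique as a part. Hence $B_2=Z^*\le m(m-1)$. All row sums equal $m-1$, so (12) gives $U_{n-1}(r)\ge km(m-1)/2$. ∎

Thus no guarantee like Corollary 2.2 holds for Proposition 1.1. The Donath–Hoffman bound is also exact here, since $\lambda_3=\dots=\lambda_k=-\alpha$.

The perturbation proposed in [2] minimizes $\lambda_1$ over diagonals $D$ of trace zero, and it leaves this instance unchanged. The Rayleigh quotient of $\mathbf 1$ gives $\lambda_1(W+D)\ge m-1$. Equality requires $\mathbf 1$ to be an eigenvector of $W+D$, and hence $D=0$.

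### 5.2. A simultaneous gain over spectral and semidefinite bounds

Let $\mathrm{SDP}$ be the value of the matrix-lifting relaxation in [5, Section 4], with all its triangle and independent set inequalities. This is $\mathrm{SDP}(\mathcal P)$ for the polytope defined by $\operatorname{diag}Y=\mathbf 1$, $Y\ge0$, $\langle J,Y\rangle=km^2$, and
$$Y_{ab}+Y_{ac}\le1+Y_{bc}\quad(a,b,c\text{ distinct}),\qquad\sum_{\{a,b\}\subseteq R}Y_{ab}\ge1\quad(|R|=k+1).$$
For equal sizes it dominates the Donath–Hoffman and Rendl–Wolkowicz bounds with optimal diagonal perturbations (see [5, 12]).

The construction uses hypercontractivity to limit the weight of small sets, an idea familiar from the integrality gaps of Khot and Vishnoi [13].

**Proposition 5.2.** *Let $k\ge8$ and $q=\binom k2+1$, and let $m$ be any positive multiple of $2^k$. There is a graph on $km$ nodes, with weights of both signs, for which*
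$$0<Z^*\le B_q\le\frac m2(1+e^2\ln^2k)+\frac{k^2}2,$$
*whereas*
$$\inf_{r\ne1}U_{n-1}(r)\ge\frac{km-k^2}4,\qquad\mathrm{SDP}\ge\frac{(k-1)m}6-\frac{k^2}2.$$
*Both of these bounds therefore exceed $B_q$ by a factor $\Omega(k/\log^2k)$.*

*Proof.* Divide $V$ into sets $V_1,\dots,V_k$ of size $m$. Label each node $v$ by a vector $u(v)\in\{-1,1\}^k$, using all labels equally often in each $V_j$. Let $Q$ be the orthogonal projector onto the span of the $c=\binom k2$ functions $u_iu_j$, $i<j$. Its entries are
$$Q_{vv'}=\frac{\langle u(v),u(v')\rangle^2-k}{2n},$$
and $Qx_{V_j}=0$ for all $j$. Let $b=(x_{V_1}-x_{V_2})/\sqrt{2m}$. Let $\Pi_j$ be the projector onto the vectors supported on $V_j$ with sum zero. Define
$$W=Q+bb^T-D,\qquad D=\frac cnI+\frac{\Pi_1+\Pi_2}{2(m-1)}.$$
Then $W$ has zero diagonal and constant row sums, and $0\preceq D\preceq(k^2/n)I$.

The partition $(V_1,\dots,V_k)$ has weight $(m-c)/2>0$. Also $w[V_1]=m/4-c/(2k)$, so (12) gives the estimate for $U_{n-1}(r)$.

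To estimate $B_q$ we use the hypercontractive inequality [15, Theorem 9.21]. It states that a polynomial $g$ of degree at most $2$ on the uniform cube satisfies $(\mathbb E|g|^h)^{1/h}\le(h-1)(\mathbb Eg^2)^{1/2}$ for $h\ge2$. Take $h=\ln k$, and let $g$ lie in the range of $Q$ with $\|g\|^2=n$. For $|S|=m$, Hölder's inequality gives
$$\frac1n|\langle g,x_S\rangle|\le k^{-1+1/h}(h-1)\le\frac{e\ln k}k.$$
Hence $x_S^TQx_S\le ne^2\ln^2k/k^2$.

The matrix $Q+bb^T$ is a projector of rank $q$. So $\lambda_{q+1}\le0$ and $\lambda_n\ge-k^2/n$, and (1) gives $W_q\preceq Q+bb^T+(k^2/n)I$. Every mixed partition thus satisfies
$$\langle W_q,Y\rangle\le me^2\ln^2k+m+k^2.$$
The estimate for $B_q$ follows from (5) and (6).

Finally, let $Y^1=J/k+(2n/k^2)Q$, whose entries are $\langle u(v),u(v')\rangle^2/k^2$. Let $Y^0$ be the average of the matrices of all partitions. Its off-diagonal entries equal $(m-1)/(n-1)\in[1/(2k),1/k]$. Both matrices lie in $\mathcal S$ and have unit diagonal and row sums $m$.

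The off-diagonal entries of $Y=\frac13Y^1+\frac23Y^0$ lie in $[1/(3k),1/2]$. So the triangle inequalities hold, and each independent set sum is at least $(k+1)/6\ge1$. Hence $Y$ is feasible, and
$$\langle W,Y\rangle\ge\tfrac13\langle Q,Y^1\rangle-k^2=\frac{2nc}{3k^2}-k^2=\frac{(k-1)m}3-k^2.\qquad∎$$

## 6. Conclusion

The bound $B_q$ uses the same spectral data as the Anjos–Neto bound with $q$ terms. It is never weaker, and it can be stronger by an unbounded factor. Its excess over $\beta_q$ is at most $5$ times that of the ideal bound, and for fixed $q$ and $\varepsilon$ this factor can be reduced to $1+\varepsilon$ in polynomial time.

The results are theoretical. The constant $C(q,\varepsilon)$ is very large, and no polynomial running time is claimed when $q$ is unrestricted.

We do not know the best constant in (3). It is at least $3/2$: for three parts of size $2$ and $A=(1,1,1,-1,-1,-1)^T$, one has $\Gamma_1=8$, while (5) equals $12$.
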